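# Optimal Stochastic Methods and a Sharp Threshold for Sufficiently Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian methods converge globally on "sufficiently bilinear" games, which may be non-convex non-concave. However, their rates are much slower than those available for bilinear games, and the condition defining the class is not sharp. We determine how bilinear a game has to be, and how fast it can then be solved. Let $L$ bound the curvature in each player's variable, and let the singular values of the cross derivative lie in $[\delta,\Delta]$. For $L\le\delta$, we reduce the game to a nonexpansive fixed-point problem whose map can be evaluated from stochastic gradients. For $L<\delta$ and $\kappa=\Delta/(\delta-L)$, an $\varepsilon$-stationary point then costs $\tilde O(\kappa\log\frac1\varepsilon)$ exact gradients, or $\tilde O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ gradients of $n$ components that are $O(\Delta)$-smooth. Noise of variance $\sigma^2$ adds $\tilde O(\sigma^2/\varepsilon^2)$ calls. These rates are optimal up to logarithmic factors. They require no Lipschitz Jacobian and hold even for general-sum games. The threshold is exact: for every $L>\delta$, the complexity at small $\varepsilon$ is exponential in the dimension.

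## 1. Introduction

The subject of this paper is the smooth game

$$\min_{x_1\in\mathbb R^d} g(x_1,x_2),\qquad \min_{x_2\in\mathbb R^d} h(x_1,x_2). \tag{1}$$

The case $h=-g$ is the min-max problem. We look for a *stationary point*, that is, a zero of $\xi=(\nabla_1g,\nabla_2h)$, and we measure progress by the Hamiltonian $\mathcal H=\frac12\|\xi\|^2$. Stationary points are Nash equilibria whenever each cost is convex in its owner's variable. The costs may be expectations or finite sums, accessible only through samples.

Without convexity, problem (1) is intractable in general. Abernethy et al. (2021) observed that strong interaction between the players can replace convexity. They proved linear convergence of gradient descent on $\mathcal H$ for *sufficiently bilinear* min-max games. Loizou et al. (2020) extended this to stochastic games, with an unbiased estimator of $\nabla\mathcal H$ and a variance reduced method, and suggested accelerated methods as a next step.

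These results leave a wide gap between sufficiently bilinear games and bilinear or strongly monotone ones. Their linear rates are at least quadratic in the condition number $\kappa$, and their statistical term can be as large as $\kappa^4\sigma^2/\varepsilon^2$. They use Jacobian-vector products, a Lipschitz Jacobian and a bound on $\|\xi\|$. If each player's Hessian is singular somewhere, they also require $L<\delta^2/(2\Delta)$. Su et al. (2026a,b) recently removed the regularity assumptions in the deterministic zero-sum case, but their complexity is still $O(\kappa^2\log\frac1\varepsilon)$.

We show that the gap can be closed entirely, up to logarithms.

- **A hidden nonexpansive map.** Let each player choose the action that makes the *opponent's* gradient vanish. This *indifference map* is $L/\delta$-Lipschitz. We show that evaluating it takes only logarithmically many strongly monotone subproblems.
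- **Accelerated rates.** On the whole range $L<\delta$, we obtain the rates of strongly monotone games in the deterministic, finite-sum and streaming models. At $L=\delta$, we obtain the rates of monotone games. The guarantees are global, dimension-free and use no iterate averaging. Lower bounds inside the class show that they are optimal.
- **General-sum games.** We never use $h=-g$. The results therefore cover games whose Jacobian has negative real eigenvalues, where gradient dynamics are repelled from the solution.
- **A sharp threshold.** Suppose a solution lies within distance $R$. Accuracy $\varepsilon$ is attainable at these rates if $L-\delta\le\varepsilon/(24R)$. It requires $\Omega(2^d)$ queries if $L-\delta>40\varepsilon/R$.

## 2. Further Related Work

**Hamiltonians and merit functions.** Descent on $\mathcal H$ for games goes back to Mescheder et al. (2017) and Balduzzi et al. (2018). The work closest to ours is that of Su et al. (2026a). For a function with uniformly nonsingular Hessian, they combine Moreau envelopes into a smooth merit function satisfying the Polyak–Łojasiewicz (PL) inequality. Proposition 4.3 is an analogue in which only the cross derivative is nonsingular. The function used there is a variant of the regularized Nikaido–Isoda function (von Heusinger & Kanzow, 2009; Raghunathan et al., 2019).

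**Structured non-monotone games.** Proximal and extragradient methods converge under interaction dominance (Grimmer et al., 2023; Hajizadeh et al., 2022). They also converge under weak Minty conditions, provided the Minty parameter times the Lipschitz constant is small (Diakonikolas et al., 2021), or at most just below one (Alacaoglu et al., 2024). For zero-sum games with $L$ a small fraction of $\delta$, the proximal approach is another route to fast rates, but it does not reach the threshold. For example, take $g=\delta x_1x_2-\frac L2(x_1^2+x_2^2)$. Positive interaction dominance fails once $L\ge\delta/\sqrt2$, and the weak Minty product equals $L/(\delta-L)$.

**Monotone games.** The rates we match are known for bilinear and monotone problems (Azizian et al., 2020; Palaniappan & Bach, 2016; Alacaoglu & Malitsky, 2022; Chen & Luo, 2024). Corresponding lower bounds for linear-span methods appear in Ibrahim et al. (2020) and Han et al. (2021).

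**Borrowed tools.** Besides extragradient and SVRG (Johnson & Zhang, 2013), we use proximal acceleration (Lin et al., 2015), recursive regularization (Allen-Zhu, 2018) and multilevel debiasing (Blanchet & Glynn, 2015; Asi et al., 2021). Alacaoglu et al. (2024) applied the last of these to resolvents of games. We prove the versions that we need.

## 3. Technical Preliminaries

### 3.1 Basic Definitions

For a random vector $Z$, let $\operatorname{rms}(Z)=(\mathbb E\|Z\|^2)^{1/2}$. The letter $C$ denotes absolute constants.

A map $F$ is *$m$-strongly monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge m\|z-z'\|^2$ for all $z,z'$. If $F$ is also continuous and $m>0$, it has a unique zero $z^\circ$, and $\|z-z^\circ\|\le\|F(z)\|/m$.

We use the **Hadamard–Lévy theorem** in the following form. If $F:\mathbb R^d\to\mathbb R^d$ is $C^1$ and all singular values of its Jacobian are everywhere at least $\delta>0$, then $F$ is a bijection and $\|F(y)-F(y')\|\ge\delta\|y-y'\|$.

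### 3.2 Oracles

**Streaming.** A call at $x$ returns fresh unbiased estimates of $\nabla g(x)$ and $\nabla h(x)$. Each has rms error at most $\sigma+B\|x-x^*\|$, where $x^*$ is a fixed stationary point. Samples cannot be reused. The deterministic oracle is the case $\sigma=B=0$.

**Finite sum.** Here $g=\frac1n\sum_ig_i$ and $h=\frac1n\sum_ih_i$. A call returns $\nabla g_i(x)$ and $\nabla h_i(x)$ for chosen $i$ and $x$. For $\phi\in\{g,h\}$, we assume

$$\frac1n\sum_{i=1}^n\|\nabla(\phi_i-\phi)(x)-\nabla(\phi_i-\phi)(x')\|^2\le B^2\|x-x'\|^2 .$$

The SVRG estimator $\nabla\phi_i(x)-\nabla\phi_i(w)+\nabla\phi(w)$, with uniform $i$ and snapshot $w$, then has rms error at most $B\|x-w\|$.

In a zero-sum game, these oracles are equivalent to oracles for $\xi$. In a general-sum game, they also supply each cost's gradient in the opponent's variable.

## 4. Sufficiently Bilinear Games and the Indifference Map

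### 4.1 The Class of Games

**Definition 4.1.** Let $L\ge0$ and $0<\delta\le\Delta$. Game (1) belongs to $\mathrm{SB}(L,\delta,\Delta)$ if each $\phi\in\{g,h\}$ is $C^2$ and satisfies, at every point,

$$\|\nabla^2_{11}\phi\|\le L,\qquad\|\nabla^2_{22}\phi\|\le L,\qquad \delta\le\sigma_{\min}(\nabla^2_{12}\phi)\le\sigma_{\max}(\nabla^2_{12}\phi)\le\Delta .$$

The coupling may be nonlinear, and the individual samples need not satisfy the definition.

For comparison, the condition of Abernethy et al. (2021) and Loizou et al. (2020) reads

$$(\delta^2+\rho^2)(\delta^2+\beta^2)>4L^2\Delta^2,$$

where $\rho,\beta\le L$ are the infima of the singular values of $\nabla_{11}^2g$ and $\nabla^2_{22}g$. If $L\ge\delta$, it gives $\delta^2+\rho^2>2\Delta^2$, so $\rho>\Delta$, and likewise $\beta>\Delta$. Thus their condition implies $L<\delta$, except for games in which both diagonal blocks dominate the interaction everywhere. We do not treat those games.

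### 4.2 The Indifference Map

Define $T(x)=(T_1(x_2),T_2(x_1))$ by

$$\nabla_1g(x_1,T_2(x_1))=0,\qquad \nabla_2h(T_1(x_2),x_2)=0 .$$

For an approximation $r$ of $T(x)$, let $\operatorname{res}(x,r)=\|(\nabla_1g(x_1,r_2),\nabla_2h(r_1,x_2))\|$.

**Proposition 4.2.** For every game in $\mathrm{SB}(L,\delta,\Delta)$, the following hold.

1. The map $T$ is well defined and $L/\delta$-Lipschitz. Its fixed points are the stationary points.
2. We have $\delta\|r-T(x)\|\le\operatorname{res}(x,r)\le\Delta\|r-T(x)\|$. If $L\le2\delta$, then
$$\|\xi(r)\|\le2\delta\|x-T(x)\|+3\operatorname{res}(x,r).$$
3. If $L<\delta$, there is a unique stationary point $x^*$, and $\|\xi(x)\|\ge(\delta-L)\|x-x^*\|$.

In particular, $I-T$ is monotone for $L\le\delta$, even when $\xi$ is not. Part 3 also shows that $\xi$ is unbounded, so the bounded-gradient assumption of earlier analyses can hold only on bounded regions.

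### 4.3 A Finite-Scale Hamiltonian Function

The difficulty is to evaluate $T$. Fix $a\in\mathbb R^d$ and let $y^*=T_2(a)$. The equation $\nabla_1g(a,y)=0$ is not monotone in $y$, and its squared norm need not have a Lipschitz gradient. We replace that squared norm by

$$\mathcal H_a(v)=\max_u\Phi(v,u),\qquad \Phi(v,u)=g(a+u,v)-g(a,v)-2\delta\|u\|^2 .$$

A proximal step on $\mathcal H_a$ from $y$ is a saddle-point problem with operator

$$F_y(v,u)=\big(\nabla_2g(a+u,v)-\nabla_2g(a,v)+6\delta(v-y),\ \ 4\delta u-\nabla_1g(a+u,v)\big).$$

Two oracle calls give an unbiased estimate of $F_y$. Our Lyapunov function is

$$V(y)=\min_v\Big(\frac{\mathcal H_a(v)}{3\delta}+\|v-y\|^2\Big)^{1/2}.$$

**Proposition 4.3.** Let $L\le2\delta$.

1. We have $\mathcal H_a(y^*)=0$, $\ \mathcal H_a(v)\ge\frac\delta{12}\|v-y^*\|^2$ and $\|\nabla\mathcal H_a(v)\|^2\ge\frac\delta3\mathcal H_a(v)$.
2. The operator $F_y$ is $2\delta$-strongly monotone and $11\Delta$-Lipschitz.
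3. The function $V$ is $1$-Lipschitz, and $\frac17\|y-y^*\|\le V(y)\le\|y-y^*\|$.
4. The zero $(v_y,u_y)$ of $F_y$ satisfies $V(v_y)\le\frac{73}{74}V(y)$ and $\|(v_y,u_y)-(y,0)\|\le2V(y)$.

The contraction factor in part 4 is an absolute constant. It deteriorates neither with $\Delta/\delta$ nor as $L$ approaches $\delta$, and this is what makes acceleration possible. The same construction applies to $h$, with the players exchanged.

## 5. Stochastic Indifference Methods

### 5.1 Evaluating the Map

Algorithm 1 takes inexact proximal steps on $\mathcal H_a$. It uses the stochastic extragradient update

$$z'=z-\alpha\hat F(z),\qquad z^+=z-\alpha\hat F(z'),$$

with a fresh estimate $\hat F$ at each evaluation.

> **Algorithm 1.** $\mathrm{Resp}(x,r;N,\eta)$
>
> 1. Set $a=x_1$ and $y=r_2$.
> 2. Repeat $\lceil148\ln(7/\eta)\rceil$ times: starting from $(y,0)$, take $\lceil26N\rceil$ stochastic extragradient steps on $F_y$ with $\alpha=1/(2\delta N)$. Replace $y$ by the first block of the result.
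> 3. Do the same for $h$, with $a=x_2$ and $y=r_1$.
> 4. Return the two results, in the order of the blocks of $T(x)$.

### 5.2 A Nearly Unbiased Fixed-Point Iteration

Assume $L\le2\delta$. We call

$$A(x)=x-T(x)+\lambda(x-c),\qquad\lambda\ge0,$$

an *anchored operator* if its modulus $m=1+\lambda-L/\delta$ lies in $(0,4]$. Such an operator is $m$-strongly monotone and $(m+4)$-Lipschitz. If $x^\circ$ is its zero, we call $(x^\circ,T(x^\circ))$ its *target*.

The output of Algorithm 1 is biased, and a fixed-point iteration amplifies bias by a factor of order $1/m$. Algorithm 2 suppresses the bias by occasionally making a much more accurate evaluation. Below, $C_0$ is a large absolute constant.

> **Algorithm 2.** One epoch for $A$, from a pair $(x,r)$, with precision $\omega>0$
>
> 1. Set $\gamma=m/12$, $\ J=\lceil\log_2(1/\gamma)\rceil$, $\ \eta=\sqrt{\gamma/(C_0J)}$ and $N=C_0\big(\frac\Delta\delta+\frac{J\omega^2}{\gamma\delta^2}\big)$.
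> 2. Repeat $\lceil14/\gamma\rceil$ times:
>    - Draw $I\ge1$ with $\mathbb P(I=j)=2^{-j}$. Write $Y_j$ for a fresh run of $\mathrm{Resp}(x,r;2^jN,2^{-j}\eta)$.
>    - Set $Y=Y_0+2^I(Y_I-Y_{I-1})$ if $I\le J$, and $Y=Y_0$ otherwise.
>    - Set $x\leftarrow(Y+\lambda c)/(1+\lambda)$.
> 3. Return $(x,\mathrm{Resp}(x,r;N,\eta))$.

The streaming method runs epochs of increasing precision and finishes with recursive regularization. The finite-sum method combines SVRG estimators with proximal acceleration. Appendix C gives both schedules, which use the problem parameters.

## 6. Convergence Analysis

### 6.1 Upper Bounds

**Assumption 6.1.** The game lies in $\mathrm{SB}(L,\delta,\Delta)$ and has a stationary point $x^*$ with $\|x^0-x^*\|\le R$. Moreover, $0<\varepsilon\le\delta R$ and $L\le\delta+\varepsilon/(24R)$.

Set

$$\mu_\varepsilon=\delta-L+\frac{\varepsilon}{12R}>0,\qquad \ell=\ln\Big(2+\frac{\Delta+B}{\mu_\varepsilon}\Big).$$

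The notation $\tilde O$ hides absolute constants and a fixed power of $\ell$. For $L<\delta$, this factor is bounded independently of $\varepsilon$.

**Theorem 6.2 (Streaming).** Under Assumption 6.1, the streaming method returns $\hat x$ with $\mathbb E\|\xi(\hat x)\|^2\le\varepsilon^2$. Its expected number of calls is

$$\tilde O\left(\Big(\frac\Delta{\mu_\varepsilon}+\frac{B^2}{\mu_\varepsilon^2}\Big)\log\frac{2\delta R}\varepsilon+\frac{\sigma^2}{\varepsilon^2}\right).$$

**Theorem 6.3 (Finite sums).** Under Assumption 6.1, the finite-sum method returns $\hat x$ with $\mathbb E\|\xi(\hat x)\|^2\le\varepsilon^2$. Its expected number of calls is

$$\tilde O\left(\Big(n+\frac{\Delta+\sqrt n\,B}{\mu_\varepsilon}\Big)\log\frac{2\delta R}\varepsilon\right).$$

In terms of the Hamiltonian, the statistical error after $k$ samples is $\tilde O(\sigma^2/k)$, with no polynomial dependence on the condition number. For $L<\delta$, Proposition 4.2 also gives $\operatorname{rms}(\hat x-x^*)\le\varepsilon/(\delta-L)$. Setting $\sigma=B=0$ yields the following.

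**Corollary 6.4 (Exact gradients).** If $L<\delta$, then $\tilde O(\kappa\log(2\delta R/\varepsilon))$ gradients suffice in expectation, where $\kappa=\Delta/(\delta-L)$. If $L=\delta$, then $\tilde O(\Delta R/\varepsilon)$ suffice.

### 6.2 Lower Bounds

The next results show that these rates cannot be improved within the class. All instances are zero-sum and have $x^0=0$. All bounds apply to arbitrary randomized algorithms. By Markov's inequality they also apply to expected cost, up to constants.

**Theorem 6.5.** Let $0\le L<\delta$, $\mu=\delta-L$ and $t\ge1$. In sufficiently high dimension, there are distributions over quadratic games with the following properties.

1. Let $\Delta\ge4\delta$ and $\kappa=\Delta/\mu$. The games are finite sums in $\mathrm{SB}(L,\delta,\Delta)$ with $B\le\Delta$ and $\|x^*\|=R$. After $t$ calls, with probability at least $0.9$,
$$\|\xi(\hat x)\|\ge\frac{\mu R}2\Big(1+\frac{4\sqrt n}\kappa\Big)^{-1-6t/n}.$$
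2. The games lie in $\mathrm{SB}(L,\delta,\delta)$, have $\|x^*\|=4\varepsilon/\mu$, and come with a streaming oracle. If $t\le(\sigma/\varepsilon+2B/\mu)^2/400$, then after $t$ calls, $\|\xi(\hat x)\|\ge2\varepsilon$ with probability at least $0.9$.

For $\kappa\ge\sqrt n$, part 1 gives the lower bound $\Omega(\sqrt n\kappa\log(\mu R/(C\varepsilon)))$. The case $n=1$ is the deterministic oracle. Taking $\mu$ to be a large constant times $\varepsilon/R$ shows that the $1/\varepsilon$ rates at $L=\delta$ are optimal too. Part 2 accounts for both noise terms in Theorem 6.2.

### 6.3 Beyond the Threshold

**Theorem 6.6.** Let $L>\delta$, $R>0$ and $d\ge1$. There is a distribution over zero-sum games in $\mathrm{SB}(L,\delta,\delta)$, each with a unique stationary point, of norm at most $R$, with the following property. Every algorithm making $t$ exact queries of values and derivatives satisfies

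$$\mathbb P\big(\|\xi(\hat x)\|<(L-\delta)R/40\big)\le(t+1)2^{-d}.$$

Hence the restriction on $L$ in Assumption 6.1 is necessary, up to the constant multiplying $\varepsilon/R$.

## 7. Conclusion and Extensions

Within Definition 4.1, a game is sufficiently bilinear exactly when the interaction is at least as strong as the curvature. On that side of the threshold, neither non-convexity nor general-sum payoffs increase the oracle complexity by more than logarithmic factors. On the other side, the complexity is exponential.

Our methods are nested and their constants are large, so a practical single-loop version is a natural next goal. Other open directions are constraints, players of unequal dimension, and unequal bounds on positive and negative curvature.

# Supplementary Material

Appendix A proves the two propositions. Appendix B collects three tools for strongly monotone operators. Appendices C and D prove the upper and lower bounds.

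Lemmas stated for deterministic inputs are applied to random inputs by conditioning. Their error bounds are linear, so they combine by Minkowski's inequality.

## A. Proofs of Main Propositions

### A.1 Proof of Proposition 4.2

By the Hadamard–Lévy theorem, $y\mapsto\nabla_1g(a,y)$ is a bijection that expands distances by at least $\delta$. It is also $\Delta$-Lipschitz. Hence $T_2$ is well defined, and

$$\delta\|T_2(a)-T_2(a')\|\le\|\nabla_1g(a,T_2(a'))\|=\|\nabla_1g(a,T_2(a'))-\nabla_1g(a',T_2(a'))\|\le L\|a-a'\|.$$

The same holds for $T_1$. This proves the Lipschitz bound and the two-sided bound on $\operatorname{res}$. Since $\operatorname{res}(x,x)=\|\xi(x)\|$, fixed points and stationary points coincide.

Next,

$$\|\xi(r)\|\le\operatorname{res}(x,r)+L\|r-x\|\le(1+L/\delta)\operatorname{res}(x,r)+L\|x-T(x)\|,$$

which completes part 2.

If $L<\delta$, then $T$ is a contraction and has a unique fixed point. Finally, $\|\xi(x)\|\ge\delta\|x-T(x)\|\ge(\delta-L)\|x-x^*\|$. ∎

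### A.2 Proof of Proposition 4.3

*Part 1.* The Hessian of $\Phi(v,\cdot)$ lies between $-6\delta I$ and $-2\delta I$. Also $\Phi(v,0)=0$ and $\nabla_u\Phi(v,0)=\nabla_1g(a,v)$. Writing $u(v)$ for the maximizer, we get

$$\frac{\|\nabla_1g(a,v)\|^2}{12\delta}\le\mathcal H_a(v)\le\frac{\|\nabla_1g(a,v)\|^2}{4\delta},\qquad \delta\|u(v)\|^2\le\mathcal H_a(v)\le3\delta\|u(v)\|^2. \tag{2}$$

The first two claims follow, since $\|\nabla_1g(a,v)\|\ge\delta\|v-y^*\|$.

By Danskin's theorem, $\nabla\mathcal H_a(v)=\nabla_2g(a+u(v),v)-\nabla_2g(a,v)$. The Jacobian of $w\mapsto\nabla_2g(w,v)$ is the transposed cross derivative, so the Hadamard–Lévy theorem applies to this map as well. Therefore

$$\|\nabla\mathcal H_a(v)\|^2\ge\delta^2\|u(v)\|^2\ge\tfrac\delta3\mathcal H_a(v).$$

*Part 2.* The diagonal blocks of the Jacobian of $F_y$ are symmetric, with spectra in $[2\delta,10\delta]$ and $[2\delta,6\delta]$. The off-diagonal part is skew-symmetric, with norm at most $\Delta$.

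*Part 3.* The function $V$ is a minimum of $1$-Lipschitz functions. Choosing $v=y^*$ gives the upper bound. By part 1,

$$V(y)^2\ge\min_v\Big(\tfrac1{36}\|v-y^*\|^2+\|v-y\|^2\Big)=\tfrac1{37}\|y-y^*\|^2 .$$

*Part 4.* The zero of $F_y$ is the saddle point of the strongly convex-concave function $\Phi(v,u)+3\delta\|v-y\|^2$. Hence $v_y$ attains the minimum defining $V(y)$, $\ u_y=u(v_y)$, and $\nabla\mathcal H_a(v_y)=6\delta(y-v_y)$.

Put $E=\mathcal H_a(v_y)/(3\delta)$. The PL inequality of part 1 gives $\|y-v_y\|^2\ge E/36$. Thus

$$V(y)^2=E+\|y-v_y\|^2\ge\tfrac{37}{36}E\ge\tfrac{37}{36}V(v_y)^2,$$

and $\sqrt{36/37}\le73/74$. By (2), $\|u_y\|^2\le3E$, so $\|(v_y,u_y)-(y,0)\|^2\le3V(y)^2$. ∎

## B. Tools for Strongly Monotone Operators

In this section, $F$ is $m$-strongly monotone and $M$-Lipschitz, with zero $z^\circ$.

**Lemma B.1 (Stochastic extragradient).** Suppose $\hat F(z)$ is unbiased, with rms error at most $s+b\|z-z^\circ\|$. Let $N\ge4M/m+24b^2/m^2$, $\ \alpha=1/(mN)$ and $\tau\in(0,1)$. After at least $4N\ln(1/\tau)$ steps from $z_0$,

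$$\operatorname{rms}(z-z^\circ)\le\tau\|z_0-z^\circ\|+\frac{5s}{m\sqrt N}.$$

*Proof.* One step satisfies the identity

$$\|z^+-z^\circ\|^2=\|z-z^\circ\|^2-2\alpha\langle\hat F(z'),z'-z^\circ\rangle-\|z'-z\|^2+\alpha^2\|\hat F(z')-\hat F(z)\|^2 .$$

Condition on $z$. Put $D=\|z-z^\circ\|^2$, $D'=\mathbb E\|z'-z^\circ\|^2$ and $S=\mathbb E\|z'-z\|^2$. Since $\alpha M\le\frac14$ and $6\alpha b^2\le m/4$,

$$\begin{aligned}\mathbb E\|z^+-z^\circ\|^2&\le D-2\alpha mD'-S+3\alpha^2(M^2S+4s^2+2b^2D+2b^2D')\\&\le(1+\tfrac14\alpha m)D-\tfrac74\alpha mD'-\tfrac{13}{16}S+12\alpha^2s^2\\&\le(1-\tfrac12\alpha m)D+12\alpha^2s^2 .\end{aligned}$$

The last line uses $\alpha m\le\frac14$ and $D\le2D'+2S$. Unrolling gives a mean squared error of at most $\tau^2\|z_0-z^\circ\|^2+24s^2/(m^2N)$. ∎

**Lemma B.2 (Recursive regularization).** Let $m_k=2^km$, $\ F_0=F$ and $F_{k+1}=F_k+m_k(\cdot-c_k)$, where the points $c_k$ may be random. Let $z_k$ be the zero of $F_k$. If $\operatorname{rms}(c_j-z_j)\le\tau/m_j$ for all $j\le k$, then

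$$\operatorname{rms}(z_{k+1}-z_k)\le\frac\tau{m_{k+1}},\qquad\operatorname{rms}(z_{k+1}-z_0)\le\frac\tau m,\qquad\operatorname{rms}(F(c_k))\le\Big(\frac M{m_k}+2k\Big)\tau .$$

*Proof.* The operator $F_{j+1}$ is $m_{j+1}$-strongly monotone, and $F_{j+1}(z_j)=m_j(z_j-c_j)$. Hence $\|z_{j+1}-z_j\|\le\frac12\|z_j-c_j\|$. This gives the first bound, and summing gives the second.

Summing also gives $\operatorname{rms}(z_k-c_j)\le2\tau/m_j$ for $j<k$. The third bound now follows from $F(z_k)=-\sum_{j<k}m_j(z_k-c_j)$ and the Lipschitz property. ∎

Fix a $2$-Lipschitz map $\Theta$. If an operator has zero $z$, call $(z,\Theta(z))$ its target. A *halving procedure* maps any pair to a random pair whose rms distance to the target is at most half the original distance.

**Lemma B.3 (Proximal acceleration).** Let $\lambda\ge0$. Suppose that, for every $c$, the operator $F+\lambda(\cdot-c)$ has a halving procedure of expected cost at most $Q$. Then $F$ has one of expected cost $O\big(Q(1+\lambda/m)\log(2+\lambda/m)\big)$.

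*Proof.* Let $q=\lambda/(\lambda+m)$ and

$$D(c,r)=\max\{\|c-z^\circ\|,\ \tfrac12\|r-\Theta(z^\circ)\|\}.$$

The Euclidean distance from $(c,r)$ to the target of $F$ lies between $D$ and $\sqrt5D$.

The zero $z_c$ of $F+\lambda(\cdot-c)$ satisfies $\|z_c-z^\circ\|\le q\|c-z^\circ\|$. So its target has $D$-value at most $qD(c,r)$, and lies within $5D(c,r)$ of $(c,r)$. Apply $\lceil\log_2(10/(1-q))\rceil$ halvings for this operator. The resulting pair has $\operatorname{rms}(D)\le\frac{1+q}2D(c,r)$. Repeating this $O(1/(1-q))$ times proves the lemma. ∎

## C. Proofs of Main Theorems

Assumption 6.1 implies $L\le2\delta$. Hence $T$ is $2$-Lipschitz and $x\mapsto(x,T(x))$ is $3$-Lipschitz.

### C.1 Analysis of Algorithms 1 and 2

**Lemma C.1.** Suppose that, at every point $w$, the unbiased estimators of $\nabla g$ and $\nabla h$ have rms errors at most

$$s+B\|w-(x_1,T_2(x_1))\|\qquad\text{and}\qquad s+B\|w-(T_1(x_2),x_2)\|,$$

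respectively. Let $N\ge C_0(\Delta/\delta+B^2/\delta^2)$ and $\eta\le\frac12$. Then $Y=\mathrm{Resp}(x,r;N,\eta)$ costs $O(N\log(1/\eta))$ calls, and

$$\operatorname{rms}(Y-T(x))\le\eta\|r-T(x)\|+\frac{Cs}{\delta\sqrt N}.$$

*Proof.* Consider one round for $g$, starting at $y$. By Proposition 4.3, $(v_y,u_y)$ lies within $9V(y)$ of $(y^*,0)$. The estimate of $F_y(z)$ therefore has rms error at most

$$2s+2B\|z-(y^*,0)\|\le2s+18BV(y)+2B\|z-(v_y,u_y)\| .$$

Apply Lemma B.1 with $\tau=1/600$, noting that $4\ln600<26$. For large $C_0$, the new point $y^+$ satisfies

$$\operatorname{rms}(y^+-v_y)\le\frac{V(y)}{300}+\frac{5s+45BV(y)}{\delta\sqrt N}\le\frac{V(y)}{148}+\frac{5s}{\delta\sqrt N}.$$

Since $V$ is $1$-Lipschitz and $V(v_y)\le\frac{73}{74}V(y)$,

$$\operatorname{rms}(V(y^+))\le\tfrac{147}{148}V(y)+\frac{5s}{\delta\sqrt N}.$$

Unroll this recursion, use Proposition 4.3(3), and combine the two players. ∎

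**Lemma C.2.** Let $A$ be an anchored operator with modulus $m$ and target $z^\circ=(x^\circ,r^\circ)$. Suppose that, at every $w$, the unbiased estimators of $\nabla g$ and $\nabla h$ have rms errors at most

$$s+B\|w-(x_1^\circ,r_2^\circ)\|\qquad\text{and}\qquad s+B\|w-(r_1^\circ,x_2^\circ)\|,$$

respectively. If $\omega\ge B$, then Algorithm 2 maps $z=(x,r)$ to a pair $z^+$ with

$$\operatorname{rms}(z^+-z^\circ)\le\tfrac14\big(\|z-z^\circ\|+s/\omega\big).$$

Its expected cost is $O\big(J^3\big(\frac\Delta{\delta m}+\frac{\omega^2}{\delta^2m^2}\big)\big)$.

*Proof.* Let $\rho=\|z-z^\circ\|+s/\omega$. Condition on the current iterate $x$, and let $D=\|x-x^\circ\|$. Lemma C.1 applies with $s+3BD$ in place of $s$, and $\|r-T(x)\|\le\rho+2D$. Hence

$$\operatorname{rms}(Y_j-T(x))\le2^{-j/2}\nu,\qquad \nu=\eta(\rho+2D)+\frac{C(s+3BD)}{\delta\sqrt N}.$$

By the choice of $\eta$ and $N$, we have $\nu\le C\sqrt{\gamma/(C_0J)}\,(\rho+D)$. So for large $C_0$,

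$$15J\nu^2\le10^{-3}\gamma(\rho^2+D^2). \tag{3}$$

The expectation of $Y$ telescopes to $\mathbb EY_J$. Therefore

$$\|\mathbb EY-T(x)\|^2\le2^{-J}\nu^2\le\gamma\nu^2 .$$

For the second moment,

$$\mathbb E\|Y-T(x)\|^2\le2\nu^2+2\sum_{j=1}^J2^j\,\mathbb E\|Y_j-Y_{j-1}\|^2\le(2+12J)\nu^2\le14J\nu^2 .$$

The map $x\mapsto(T(x)+\lambda c)/(1+\lambda)$ fixes $x^\circ$. Its Lipschitz constant is at most $2/(m+2)\le1-\gamma$. Separating mean and variance, and then using (3), we get

$$\begin{aligned}\mathbb E\|x^+-x^\circ\|^2&\le\big((1-\gamma)D+\sqrt\gamma\,\nu\big)^2+14J\nu^2\\&\le(1-\gamma)D^2+15J\nu^2\\&\le(1-\gamma/2)D^2+10^{-3}\gamma\rho^2 .\end{aligned}$$

After $\lceil14/\gamma\rceil$ steps, $\mathbb ED^2\le(e^{-7}+0.002)\rho^2\le0.003\rho^2$. The returned pair has rms error at most $3\operatorname{rms}(D)+\operatorname{rms}(\nu)\le\rho/4$.

For the cost, note that $\log(1/\eta)=O(J)$, so a run at level $j\le J$ costs $O(2^jNJ)$. One step thus has expected cost $O(NJ^2)$, and there are $O(1/\gamma)$ steps. ∎

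### C.2 Reduction to an Anchored Operator

Let $\lambda_0=\varepsilon/(12\delta R)$, and from now on let

$$A(x)=x-T(x)+\lambda_0(x-x^0).$$

Its modulus is $m=\mu_\varepsilon/\delta\in[\lambda_0/2,\,2]$. Let $z^\circ=(x^\circ,T(x^\circ))$ be its target, and let $z^*=(x^*,x^*)$. Since $A(x^*)=\lambda_0(x^*-x^0)$,

$$\|x^\circ-x^*\|\le\frac\varepsilon{12\mu_\varepsilon}\le2R,\qquad\|z^\circ-z^*\|\le\frac\varepsilon{4\mu_\varepsilon},\qquad\|(x^0,x^0)-z^\circ\|\le8R. \tag{4}$$

For every $x$,

$$\|x-T(x)\|\le\|A(x)\|+\lambda_0\big(3R+\|A(x)\|/m\big)\le3\|A(x)\|+3\lambda_0R .$$

Proposition 4.2 then gives $\|\xi(r)\|\le6\delta\|A(x)\|+3\operatorname{res}(x,r)+\varepsilon/2$. It is therefore enough to find a pair $(x,r)$ with

$$\operatorname{rms}(A(x))\le\frac\varepsilon{24\delta},\qquad\operatorname{rms}(\operatorname{res}(x,r))\le\frac\varepsilon{12}, \tag{5}$$

and to output $\hat x=r$.

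### C.3 Proof of Theorem 6.2

Let $m_k=2^km$, and let $K=O(\ell)$ be the least $k\ge0$ with $m_k\ge1$. Set

$$\bar s=\sigma+\frac{B\varepsilon}{\mu_\varepsilon},\qquad\tau=\frac\varepsilon{24\delta(6+2K)}.$$

Consider an anchored operator of modulus $m'\ge m$ whose possibly random target is within rms distance $\varepsilon/\mu_\varepsilon$ of $z^*$. Lemma C.2 applies to it with $\operatorname{rms}(s)\le\bar s$. An epoch with $\omega=B+\mu_\varepsilon+\bar s/\rho$ therefore reduces an rms error bound $\rho$ to $\rho/2$, at expected cost

$$\tilde O\Big(\frac\Delta{\mu_\varepsilon}+\frac{B^2}{\mu_\varepsilon^2}+\frac{\bar s^2}{(\delta m'\rho)^2}\Big). \tag{6}$$

**Phase 1: approaching the target.** Start from $(x^0,x^0)$ with $\rho=8R$, and run epochs for $A$ until $\rho\le\tau/m$. There are $\tilde O(\log(2\delta R/\varepsilon))$ epochs. The last terms of (6) form a geometric series, whose sum is

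$$\tilde O\big(\bar s^2/(\delta\tau)^2\big)=\tilde O\big(\sigma^2/\varepsilon^2+B^2/\mu_\varepsilon^2\big).$$

**Phase 2: making $A(x)$ small.** Apply Lemma B.2 to $F=A$, taking $c_k$ to be the first component of the current pair. For $k\le K$, the operator $F_k$ is anchored with modulus $m_k\le2$.

Suppose the current pair is within rms distance $\tau/m_k$ of the target of $F_k$. By Lemma B.2, it is within rms distance $5\tau/m_{k+1}$ of the target of $F_{k+1}$. That target is within rms distance $\varepsilon/(4\mu_\varepsilon)+3\tau/m$ of $z^*$, so (6) applies. Three epochs restore the error bound $\tau/m_{k+1}$.

The $K$ stages together cost $\tilde O(\Delta/\mu_\varepsilon+B^2/\mu_\varepsilon^2+\sigma^2/\varepsilon^2)$. Since $A$ is $6$-Lipschitz, the final pair satisfies

$$\operatorname{rms}(A(x))\le(6+2K)\tau=\frac\varepsilon{24\delta},\qquad\operatorname{rms}(r-T(x))\le3\tau,\qquad\operatorname{rms}((x,T(x))-z^*)\le\frac\varepsilon{\mu_\varepsilon}.$$

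**Phase 3: making $\operatorname{res}(x,r)$ small.** Keep $x$ fixed. For large absolute constants $C_1$ and $C_2$, set

$$\tau'=\frac\varepsilon{C_1\ell},\qquad N=C_2\Big(\frac\Delta\delta+\frac{B^2}{\delta^2}+\frac{\bar s^2}{\tau'^2}\Big).$$

We describe the computation for $g$, with $a=x_1$ and $y^*=T_2(a)$. By Lemma C.1, $\mathrm{Resp}(x,r;N,\tau'/\varepsilon)$ yields a point $y$ with $\operatorname{rms}(y-y^*)\le\tau'/\delta$.

Now apply Lemma B.2 to $F_y$, with tolerance $\tau'$ and moduli $m_k'=2^{k+1}\delta$. Stop at the first index $K'$ with $m'_{K'}\ge11\Delta$, so that $K'=O(\ell)$. Compute $c_k$ by stochastic extragradient, starting from $c_{k-1}$, or from $(y,0)$ when $k=0$.

By induction and Proposition 4.3, the starting rms error at stage $k$ is $O(\tau'/m_k')$. Likewise, the zero of that stage is within rms distance $O(\tau'/\delta)$ of $(y^*,0)$. Lemma B.1 thus applies with $b=2B$ and $\operatorname{rms}(s)=O(\bar s+B\tau'/\delta)$. For large $C_2$, it achieves the required error $\tau'/m_k'$ in $O(N)$ steps.

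The final point $(v,u)$ satisfies $\operatorname{rms}(F_y(v,u))\le(1+2K')\tau'$. Moreover, $\|u\|\le2V(y)+\|F_y(v,u)\|/(2\delta)$. The second block of $F_y$ then gives

$$\|\nabla_1g(a,v)\|\le\|F_y(v,u)\|+6\delta\|u\|\le4\|F_y(v,u)\|+12\delta V(y).$$

For large $C_1$, the right-hand side has rms at most $\varepsilon/24$. Set $r_2=v$, and compute $r_1$ from $h$ in the same way. Then (5) holds. This phase costs $\tilde O(N)$, which is within the claimed bound because $\mu_\varepsilon\le2\delta$. ∎

### C.4 Proof of Theorem 6.3

For $z=(x,r)$, we have $\|A(x)\|\le6\|z-z^\circ\|$ and $\operatorname{res}(x,r)\le3\Delta\|z-z^\circ\|$. So (5) holds once $\operatorname{rms}(z-z^\circ)\le\varepsilon/(144\Delta)$. By (4), this takes $\tilde O(\log(2\delta R/\varepsilon))$ halvings. It remains to construct a halving procedure for $A$ of cost $\tilde O(n+(\Delta+\sqrt nB)/\mu_\varepsilon)$.

**Case 1: $B\le\delta\sqrt n$.** Here we accelerate the fixed-point iteration. Let $\lambda=B/(\delta\sqrt n)\le1$. For every $c$, the operator $A+\lambda(\cdot-c)$ is anchored with modulus $m+\lambda$.

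Given a pair $(x,r)$ at distance $\rho$ from its target, take SVRG snapshots at $(x_1,r_2)$ for $g$ and at $(r_1,x_2)$ for $h$. Lemma C.2 applies with $s=B\rho$ and $\omega=B+\mu_\varepsilon$. One epoch is therefore a halving procedure. Since $B/(\delta(m+\lambda))\le\sqrt n$, its cost, including the snapshots, is

$$Q=\tilde O\Big(n+\frac\Delta{\delta(m+\lambda)}\Big).$$

Lemma B.3 with $\Theta=T$ multiplies this by $\tilde O((m+\lambda)/m)$. Since $n\lambda/m=\sqrt nB/\mu_\varepsilon$, we obtain the required cost.

**Case 2: $B>\delta\sqrt n$.** Here we accelerate the subproblems. Let $\lambda=B/\sqrt n>\delta$, and consider $F_y+\lambda(\cdot-c)$ with starting point $\bar z=(\bar v,\bar u)$.

Snapshots at $(a+\bar u,\bar v)$ and $(a,\bar v)$ give an estimator with rms error at most $2B\|z-\bar z\|$. By Lemma B.1 with $\tau=\frac14$ and $N=C(n+\Delta/\lambda)$, we can halve the error in $O(N)$ calls. Lemma B.3 with $\Theta=0$ then gives a halving procedure for $F_y$ of cost

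$$Q'=\tilde O\big((\Delta+\sqrt nB)/\delta\big).$$

In each round of Algorithm 1, replace the extragradient steps by ten such halvings. The proof of Lemma C.1 now gives $\operatorname{rms}(Y-T(x))\le\eta\|r-T(x)\|$, at cost $O(Q'\log(1/\eta))$.

Run Algorithm 2 with this $Y$, with $\eta=\gamma/100$ and without the multilevel correction. Let $\rho$ be the initial distance to $z^\circ$, and let $D_k$ be the rms distance of the $k$-th iterate to $x^\circ$. Then

$$D_{k+1}\le(1-\gamma)D_k+\eta(\rho+2D_k)\le(1-\gamma/2)D_k+\gamma\rho/100 .$$

At the end $D_k\le0.021\rho$, and the returned pair has rms error at most $3D_k+\eta(\rho+2D_k)\le\rho/2$. The cost is $\tilde O(Q'/m)$, as required. ∎

## D. Proofs of the Lower Bounds

The proofs adapt standard devices: chains and hidden bumps (Nemirovski & Yudin, 1983), random rotations (Woodworth & Srebro, 2016), and rarely informative oracles (Arjevani et al., 2023).

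### D.1 Proof of Theorem 6.5, Part 1

**The instance.** Let $E$ have an orthonormal basis $(e_w)$ indexed by the words over $\{1,\dots,n\}$ of length at most $H$. Define $U_ie_w=e_{wi}$ if $|w|<H$, and $U_ie_w=0$ otherwise. The $U_i$ have orthogonal ranges, so $S=n^{-1/2}\sum_iU_i$ has norm at most one. Set

$$G_i=\delta I+\frac\Delta4\big(n^{-1/2}I-U_i\big),\qquad G=\frac1n\sum_iG_i=\delta I+\frac\Delta{4\sqrt n}(I-S).$$

Let $f$ be a multiple of $e_\emptyset$. With $x_1=(p,u)$ and $x_2=(u',p')$, define

$$g_i(x)=\langle p,\,G_iu'-Lu-f\rangle+\langle p',\,G_iu-Lu'-f\rangle .$$

Both diagonal Hessian blocks have norm $L$, and the mean cross derivative is $\operatorname{diag}(G,G^\top)$. Since $\langle Gu,u\rangle\ge\delta\|u\|^2$, the game lies in $\mathrm{SB}(L,\delta,\Delta)$. Each component has a Hessian of norm at most $L+\delta+\Delta/2\le\Delta$, so $B\le\Delta$.

The stationary point has $p=p'=0$ and $u=u'=u^*$, where

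$$u^*=(G-LI)^{-1}f\ \propto\ \sum_w(q/\sqrt n)^{|w|}e_w,\qquad q=\Big(1+\frac{4\sqrt n}\kappa\Big)^{-1}.$$

Scale $f$ so that $\|x^*\|=R$.

**What a sequence of indices can reach.** Given indices $i_1,\dots,i_t$, let $W$ be spanned by the $e_w$ for which $w$ is a subsequence of $i_1\cdots i_t$. Let $k=\lceil6t/n\rceil$. For $j\ge k$, the fraction of words of length $j$ that are subsequences is at most

$$\binom tj n^{-j}\le\Big(\frac{et}{jn}\Big)^j\le\frac12 .$$

As $H\to\infty$, the share of $\|u^*\|^2$ carried by words of length at least $k$ tends to $q^{2k}$. Fix $H$ so large that, for every index sequence,

$$\|\Pi_{W^\perp}u^*\|^2\ge\tfrac13q^{2k}\|u^*\|^2. \tag{7}$$

**Arbitrary algorithms.** Fix a unit vector $c\in\mathbb R^M$, and let $O$ be a Haar-distributed orthogonal map of $E\otimes\mathbb R^M$. Replace $G_i$ by $O(G_i\otimes I)O^\top$ and $f$ by $O(f\otimes c)$. Condition on the algorithm's random seed.

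We maintain a subspace

$$\mathcal K=E\otimes Z+W\otimes c,$$

where $W$ corresponds to the indices queried so far and initially $Z=\{0\}$. We reveal the restriction of $O$ to $\mathcal K$. The invariant is that the revealed information determines the transcript, and that $O$ is conditionally Haar subject to this restriction.

To *absorb* a vector $y$ chosen by the algorithm, let $y'$ be its component orthogonal to $O\mathcal K$. If $y'\ne0$, then $O^\top y'/\|y'\|$ is conditionally uniform on the unit sphere of $\mathcal K^\perp$. Reveal this vector and write it as $\sum_we_w\otimes\zeta_w$. Add all the $\zeta_w$ to $Z$, and reveal $O$ on the enlarged $\mathcal K$. Afterwards $O^\top y\in\mathcal K$. Each revelation conditions only on the image or preimage of already determined vectors, so the invariant is preserved.

At a call with index $i$, absorb the four blocks of the query. Then replace $W$ by $W+U_iW$ and reveal $O$ on the new $\mathcal K$. The space $E\otimes Z$ is invariant under $U_i\otimes I$ and its transpose, and $U_i^\top W\subseteq W$. Hence the answer is determined by what has been revealed. At the end, absorb the blocks $\hat u$ and $\hat u'$ of the output.

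There are at most $4t+2$ absorptions, and $\dim\mathcal K$ is bounded independently of $M$. Each new unit vector is distributed as the direction of $\Gamma-\Pi_{\mathcal K}\Gamma$, where $\Gamma$ is standard Gaussian and $\Pi_{\mathcal K}\Gamma$ is bounded in probability. After a common rescaling, its components $\zeta_w$ are therefore asymptotically orthonormal and asymptotically orthogonal to $c$ as $M\to\infty$. They are exactly orthogonal to the previous $Z$. Consequently $\|\Pi_Zc\|\to0$ in probability, uniformly over algorithms.

Choose $M$ so that $\|\Pi_{Z^\perp}c\|^2\ge\frac34$ with probability at least $0.9$. The projection $\Pi_{W^\perp}\otimes\Pi_{Z^\perp}$ annihilates $\mathcal K$. On this event, (7) gives

$$\|\hat u-O(u^*\otimes c)\|\ge\|\Pi_{W^\perp}u^*\|\,\|\Pi_{Z^\perp}c\|\ge\tfrac12q^k\|u^*\|,$$

and the same holds for $\hat u'$. Thus $\|\hat x-x^*\|\ge q^kR/2$, and Proposition 4.2(3) completes the proof. ∎

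### D.2 Proof of Theorem 6.5, Part 2

Let $R=4\varepsilon/\mu$ and $x^*=(v,v)$, with $v$ uniform on the sphere of radius $R/\sqrt2$. Set

$$g_0(x)=\delta\langle x_1,x_2\rangle-\tfrac L2\|x\|^2,\qquad g(x)=g_0(x)-\mu\langle x^*,x\rangle .$$

Then $x^*$ is the stationary point.

Let $s=\sigma+BR/2$ and $p=\mu^2R^2/(\mu^2R^2+s^2)$. If $\|x-x^*\|<R/2$, the oracle is exact. Otherwise it returns $\nabla g_0(x)-(\chi/p)\mu x^*$, with a fresh $\chi\sim\mathrm{Bernoulli}(p)$. This estimate is unbiased and has rms error $s\le\sigma+B\|x-x^*\|$.

Run the algorithm against $\nabla g_0$. Its $t$ queries and its output are independent of $x^*$. For large $d$, all of them are at distance at least $R/2$ from $x^*$ with probability at least $0.95$. Moreover, all $t$ Bernoulli variables vanish with probability at least $1-tp\ge0.96$.

When both events occur, the true run coincides with this one, and $\|\xi(\hat x)\|\ge\mu R/2=2\varepsilon$. ∎

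### D.3 Proof of Theorem 6.6

Fix a unit vector $e$, and let $\psi(u)=\langle e,u\rangle(1-\|u\|^2)_+^3$. This function is $C^2$. With $s=\|u\|^2\le1$, direct differentiation gives

$$\|\nabla^2\psi(u)\|\le\sqrt s\,(1-s)(18+6s)<10,\qquad\langle e,\nabla\psi(u)\rangle=(1-s)^3-6\langle e,u\rangle^2(1-s)^2 .$$

In particular, $\nabla\psi(u)=e$ if and only if $u=0$.

Let $\rho=R/\sqrt8$ and $\alpha=(L-\delta)\rho/10$. Draw $v$ uniformly from the ball of radius $2\rho$, and set

$$\phi(w)=\alpha\langle e,w\rangle-\alpha\rho\,\psi\Big(\frac{w-v}\rho\Big),\qquad g(x)=\frac\delta2\|x_1+x_2\|^2+\phi(x_1).$$

Since $\|\nabla^2\phi\|\le L-\delta$, the game lies in $\mathrm{SB}(L,\delta,\delta)$. Its only stationary point is $(v,-v)$, which has norm at most $R$.

If $\|x_1-v\|>\rho$, then near $x$ the function $g$ agrees with $g_0(x)=\frac\delta2\|x_1+x_2\|^2+\alpha\langle e,x_1\rangle$. At such a point,

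$$\|\xi(x)\|\ge\frac{\|\nabla_1g(x)-\nabla_2g(x)\|}{\sqrt2}=\frac\alpha{\sqrt2}=\frac{(L-\delta)R}{40}.$$

Run the algorithm against $g_0$. Each of its $t$ queries, and its output, has first block within distance $\rho$ of $v$ with probability at most $2^{-d}$. If none does, the run against $g$ is identical and its output satisfies the last inequality. ∎
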